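# Observability Horizon and Unavoidable Overshoot for Single-input Discrete-time Multi-agent Systems over Time-varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ identical reachable single-input agents with eigenvalues on the unit circle. They measure scalar relative outputs over weight-balanced graphs whose union over any $T\ge2$ consecutive steps is connected. We ask how long a window is needed for the uniform observability on which the consensus results of Zhang, Chen and Gu rest. For a harmonic oscillator, the worst-case window is $2T-1$, grows like $\log N$, or becomes infinite, according to the arithmetic of its frequency. For neutrally stable agents of any order with algebraic eigenvalues, we characterize when it is bounded in $N$. For neutrally unstable agents it is at least $T\sqrt N/36$, whatever the feedback gain. For double and triple integrators with a fixed observable output and fixed $T$, the least worst-case overshoot over all deterministic protocols, centralized ones included, has order exactly $\sqrt N$ and $N$, respectively.

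**Index Terms:** Discrete-time multi-agent systems, state consensus, uniform observability, lower bounds.

## I. Introduction

Uniform connectivity is the standard hypothesis for consensus of multi-agent systems (MASs) over time-varying graphs [2]. For agents of higher order it is not enough, because a link may be active only at instants when the outputs at its two ends happen to agree. Consensus theorems for neutrally stable discrete-time agents are given in [3], [4], [5]. In [4], such coincidences are excluded by a dwell time.

Zhang, Chen and Gu [1] replace the dwell time by uniform observability. For neutrally stable agents, they require a Gramian to be positive definite over some window. For neutrally unstable agents, they require a windowed inequality that yields a small gain condition. They also exhibit four oscillators that fail to synchronize, and suggest that such failures are exceptional. They do not relate the observability window to the connectivity window or to the number of agents.

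The closest other work concerns whether observability holds at all. Jungers, Kundu and Heemels [6] decide it for systems with data losses by means of Skolem's theorem. Park and Sahai [7] identify the role of eigenvalue ratios that are roots of unity. Tuna [8] treats relative outputs over fixed graphs, and Berkane [9] characterizes uniform observability for constant dynamics with real spectrum. Size-dependent limitations of linear local feedback on fixed lattices appear in [10]. To our knowledge, the growth of the observability window with $N$ has not been studied.

We show how far the observability hypotheses of [1] can be reduced to connectivity for single-input agents. Let $H(N,T)$ be the shortest window that works for all admissible graphs on $N$ nodes with connectivity window $T\ge2$. Up to the order of one agent, $H$ is also the least time in which any protocol using the same relative outputs can guarantee exact consensus. In the table, an oscillator is a second-order agent with eigenvalues $e^{\pm\mathrm i\theta}$, $0<\theta<\pi$.

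| Agent | $H(N,T)$ |
|---|---|
| Oscillator, $2\cos\theta$ not an algebraic integer | exactly $2T-1$ |
| Oscillator, $2\cos\theta$ an algebraic integer, $\theta/\pi$ irrational | of order $\log N$ for fixed $T$ |
| Oscillator, $\theta=\pi p/q$ in lowest terms | for even $T$, finite if and only if $NT<2q$ |
| Any neutrally unstable agent | at least $T\sqrt N/36$ |

For neutrally stable agents of order $n$ with algebraic eigenvalues, we prove that either $H=nT-1$ for all $N$ or $H\ge c\log N$, and we give the criterion that decides between the two. For chains of $n=2$ or $3$ integrators with a fixed observable output, we prove that the optimal overshoot has order $(T+\sqrt{NT})^{n-1}$.

Section II defines the horizon and explains its meaning for control. Sections III and IV treat neutrally stable and neutrally unstable agents, and Section V lists what remains open. A prime denotes transposition, and intervals of time consist of integers. For $x=(x_1,\dots,x_N)$ we write
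$$A^kx=(A^kx_1,\dots,A^kx_N),\qquad \delta(x)=\max_{i,j}\|x_i-x_j\|.$$
Positive constants $c,C$ may change from line to line. They never depend on $N$, $T$ or the length of a time interval.

## II. Problem Formulation

Consider $N\ge2$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Fx_i(k),$$
with $x_i\in\mathbb R^n$ and scalar $u_i,y_i$. Let $\mathcal L(k)$ be the Laplacian of a digraph with weights $a_{ij}(k)\ge0$. The measurement and the static protocol of [1] are
$$\eta(k)=\mathcal L(k)y(k),\qquad u(k)=-\mu\eta(k).\tag{1}$$

**Assumption (A).** The spectrum of $A$ is on the unit circle, $(A,B)$ is reachable, and $(F,A)$ is observable.

**Assumption (L).** For a fixed $\bar\mu>0$ and all $k\ge0$, $\ \mathcal L(k)+\mathcal L(k)'\ge\bar\mu\mathcal L(k)'\mathcal L(k)$.

These are the assumptions of [1], with observability of $(F,A)$ added. Without it, the Gramian below is always singular. Since the input is scalar, each eigenvalue has one Jordan block. The agent is *neutrally stable* if all eigenvalues are simple, and *neutrally unstable* otherwise.

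**Remark 1.** Under (L), the matrix $\mathcal L+\mathcal L'$ is positive semidefinite and its quadratic form vanishes at $\mathbf 1$. Hence $\mathcal L'\mathbf 1=0$ and $y'\mathcal Ly=\frac12\sum a_{ij}(y_i-y_j)^2$. Thus $\mathcal Ly=0$ if and only if $y_i=y_j$ on every edge, and orientations may be ignored. □

Let $\mathbb G(N,T)$ be the set of graph sequences satisfying (L) whose union over any $T$ consecutive times is connected. By Remark 1, this is the uniform connectivity of [1] with $T_{\rm c}=T$. Let the columns of $\widehat V$ be an orthonormal basis of $\mathbf 1^\perp$, and put $\widehat{\mathcal L}=\widehat V'\mathcal L\widehat V$. The Gramian of [1] is
$$W(k_0,T_{\rm o})=\sum_{k=k_0}^{k_0+T_{\rm o}}\big[\widehat{\mathcal L}(k)'\widehat{\mathcal L}(k)\big]\otimes\big[A'^kF'FA^k\big].$$

**Definition 1.** The *observability horizon* $H(N,T)$ is the least $T_{\rm o}\ge0$ such that $W(k_0,T_{\rm o})>0$ for all $k_0\ge0$ and all sequences in $\mathbb G(N,T)$. It is $\infty$ if no such integer exists.

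Call $\xi\in(\mathbb R^n)^N$ *hidden* on an interval $I$ if $FA^k\xi_i=FA^k\xi_j$ whenever $k\in I$ and $\{i,j\}$ is an edge at time $k$. By Remark 1, $W(k_0,T_{\rm o})>0$ if and only if every $\xi$ hidden on $[k_0,k_0+T_{\rm o}]$ has $\delta(\xi)=0$.

Let $\mathcal Y$ be the complex span of the sequences $k^l\lambda^k$, $k\in\mathbb Z$, where $\lambda$ is an eigenvalue of $A$ and $l\ge0$ is less than its multiplicity. This space is shift-invariant. The map sending $\xi$ to $(FA^k\xi)_k$ is a bijection from $\mathbb C^n$ onto $\mathcal Y$.

**Definition 2.** Let $P$ be a finite set of at least two sequences. For a block of consecutive times, join two members of $P$ if they agree at some time in the block. The set $P$ is *$T$-silent* on $I$ if this graph is connected for every block of $T$ consecutive times in $I$.

A 2-silent set is $T$-silent for every $T\ge2$.

**Lemma 1.** $H(N,T)$ is the supremum of $|I|$ over the intervals $I$ on which some $P\subset\mathcal Y$ with $|P|\le N$ is $T$-silent. In particular, it is the same for all $F$ satisfying (A).

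*Proof:* If $\xi$ is hidden on $I$ and $\delta(\xi)>0$, then its free outputs form a $T$-silent set on $I$.

Conversely, shift $I$ so that it starts at $0$. List $P$, with repetitions, as $y_1,\dots,y_N$, and write $y_i(k)=FA^k\xi_i$. At each $k\in I$, join each class of nodes with equal $y_i(k)$ by an undirected path. At later times use a path through all nodes. Give every edge the weight $1/(2\bar\mu)$.

The Laplacians are symmetric with spectrum in $[0,2/\bar\mu]$, so the sequence belongs to $\mathbb G(N,T)$. Both $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are hidden on $I$, and one of them has $\delta>0$. Hence $T_{\rm o}$ fails in Definition 1 exactly when a silent set exists on $T_{\rm o}+1$ consecutive times. □

All lower bounds below therefore hold already for undirected graphs of degree at most two with a single edge weight.

**Lemma 2.**

(a) $H(N,T)\ge nT-1$.

(b) Suppose that $P\subset\mathcal Y$ is $T$-silent on a finite interval $I$, and that every nonzero member of $\mathcal Y$ has at most $z_0$ zeros in $I$. Then $\lfloor |I|/T\rfloor\le z_0|P|/2$.

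*Proof:* (a) Since $\dim\mathcal Y=n$, some $y\ne0$ vanishes at $T-1,2T-1,\dots,(n-1)T-1$. The set $\{0,y\}$ is $T$-silent on $[0,nT-2]$.

(b) Each of $\lfloor |I|/T\rfloor$ disjoint blocks needs at least $|P|-1$ edges. Each of the $\binom{|P|}2$ pairs serves in at most $z_0$ blocks. □

By a *protocol* we mean any deterministic rule that computes $u(k)$ from $\eta(0),\dots,\eta(k)$ and the entire graph sequence. It may be nonlinear, dynamic and centralized, but it has no other measurements.

If $\xi$ is hidden on $[0,h-1]$, then by induction the trajectories $x^\pm$ starting at $\pm\xi$ receive the same inputs up to time $h-1$. They differ by $2A^k\xi$ for $k\le h$. So for every protocol,
$$\max_\pm\delta(x^\pm(k))\ge\delta(A^k\xi),\qquad 0\le k\le h.\tag{2}$$

For upper bounds we use the following centralized protocol. Let $\xi^{(k)}$ minimize $\delta$ among the initial states consistent with the past inputs and with $\eta(0),\dots,\eta(k)$. The error $e^{(k)}=x(0)-\xi^{(k)}$ is hidden on $[0,k]$ and satisfies $\delta(e^{(k)})\le2\delta(x(0))$. The vector $x(k)-A^ke^{(k)}$ is known to the protocol. Choose $F_0$ with $A-BF_0$ nilpotent, and set $u_i(k)=-F_0[x_i(k)-A^ke_i^{(k)}]$. Then
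$$x_i(k+1)=(A-BF_0)x_i(k)+BF_0A^ke_i^{(k)}.\tag{3}$$

**Lemma 3.** Suppose that $H=H(N,T)$ is finite.

(a) No protocol guarantees $\delta(x(k))=0$ on $\mathbb G(N,T)$ at a time $k\le H$. Protocol (3) guarantees it for all $k\ge H+n$.

(b) Let the agent be neutrally stable, and take the gain of [1]: $F=B'XA$ with $X=A'XA>0$ and $B'XB\le1$. If $0<\mu<\bar\mu$, then (1) achieves exponential consensus on every sequence in $\mathbb G(N,T)$ whose nonzero weights are bounded away from zero.

*Proof:* (a) The first claim follows from Lemma 1 and (2). The second follows from (3), since $\delta(e^{(k)})=0$ for $k\ge H$.

(b) By Remark 1 the average state moves freely, so we may subtract it. For $V=\sum_ix_i'Xx_i$,
$$V(k+1)-V(k)=2u'y+B'XB\|u\|^2\le-\mu(\bar\mu-\mu)\|\mathcal L(k)y(k)\|^2.$$
If $V$ is constant over $H+1$ steps, the motion is free and hidden during those steps, and hence zero.

Assumption (L) gives $\|\mathcal L(k)\|\le2/\bar\mu$, so the tuples of $H+1$ consecutive Laplacians have compact closure. Each limit tuple satisfies (L) and has the same edges as some actual tuple. Thus $V$ decreases strictly across every tuple in the closure. By compactness, it decreases by a uniform factor. □

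Part (b) is the sufficiency part of [1, Theorem 1], with a lower bound on the weights added to exclude summable couplings.

## III. Neutrally Stable MAS

In this section $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$. Let $K=\mathbb Q(\lambda_1,\dots,\lambda_n)$. An absolute value $|\cdot|_v$ on $K$ *separates* the eigenvalues if the numbers $|\lambda_r|_v$ are distinct. It is *non-archimedean* if $|a+b|_v\le\max\{|a|_v,|b|_v\}$.

Our upper bounds adapt to networks the dominant-root argument for linear recurrences [11]. Our lower bounds use the next lemma, which produces a finite subset of a lattice that is connected for many generating sets at once.

**Lemma 4.** Let $\Lambda\subset\mathcal Y$ be a nonzero finitely generated additive group. For $0\le k<h$, let $S_k$ be a finite generating set of $\Lambda$, each of whose members vanishes at $k$ or at $k+1$. In $\Lambda\otimes\mathbb R$ put
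$$Z_k=\sum_{\gamma\in S_k}\{t\gamma:-1\le t\le1\},\qquad Z=2\sum_{k=0}^{h-1}Z_k.$$
Then $Z\cap\Lambda$ is 2-silent on $[0,h]$.

*Proof:* The set is finite and contains $0$ and $S_0$. Fix $k$. It suffices to join each of its points to $0$ by steps in $\pm S_k$ without leaving $Z$.

Let $\widetilde Z=Z_k+2\sum_{l\ne k}Z_l$. This set is convex, contains $0$, and satisfies $\widetilde Z+Z_k=Z$. A point of $Z\cap\Lambda$ has a representation with coefficients of modulus at most 2. One step for each $\gamma\in S_k$ whose coefficient exceeds 1 in modulus takes it, within $Z$, to a point $z\in\widetilde Z$.

Write $z=\sum_{\gamma\in S_k}m_\gamma\gamma$ with integers $m_\gamma$. Let the real number $t$ decrease from 1 to 0, and follow the point $\sum\lfloor tm_\gamma\rfloor\gamma$. When several coefficients jump together, change them one at a time. Every coefficient stays within 1 of $tm_\gamma$, so the point stays in $tz+Z_k\subset Z$. □

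**Theorem 1.** Let (A) hold and let the agent be neutrally stable.

(a) If a non-archimedean absolute value separates the eigenvalues, then $H(N,T)=nT-1$ for all $N\ge2$ and $T\ge1$.

(b) If $n\ge2$ and some absolute value $|\cdot|_v$ separates them, then
$$H(N,T)\le n(T-1)+\sum_{r<s}\left(1+\frac{2\log[(n-1)(N-1)]}{\big|\log|\lambda_r/\lambda_s|_v\big|}\right).$$

(c) If the eigenvalues are algebraic and no non-archimedean absolute value separates them, then $H(N,T)\ge c\log N$ for all $N,T\ge2$, with $c$ depending only on $A$.

*Proof of (a) and (b):* Let the sequences $y_i(k)=\sum_rc_{ir}\lambda_r^k$ form a $T$-silent set on $I$ with at most $N$ members. Apply to all $c_{ir}$ a $K$-linear map $\mathbb C\to K$ that is nonzero on some difference $c_{ir}-c_{jr}$. This preserves every coincidence, so we may assume $c_{ir}\in K$. Put
$$D_r=\max_{i,j}|c_{ir}-c_{jr}|_v,\qquad w_r(k)=D_r|\lambda_r|_v^k.$$
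Not all $D_r$ vanish.

Let $\kappa=1$ in case (a) and $\kappa=(n-1)(N-1)$ in case (b). Say that $r$ *dominates* at $k$ if $D_r>0$ and $w_r(k)>\kappa w_s(k)$ for all $s\ne r$. The times at which $r$ dominates form an interval.

Suppose that $r$ dominates at $k$ and $y_i(k)=y_j(k)$. Solving this equation for its $r$th term gives
$$|c_{ir}-c_{jr}|_v<D_r\ \text{ in case (a)},\qquad |c_{ir}-c_{jr}|_v<\frac{D_r}{N-1}\ \text{ in case (b)}.$$
If $r$ dominated at $T$ consecutive times of $I$, any two nodes would be joined by a path of at most $N-1$ such edges. The ultrametric inequality in (a), or the triangle inequality in (b), would give $D_r<D_r$. Hence at most $n(T-1)$ times of $I$ have a dominating index.

In case (a), every other time is a corner of $\max_r\log w_r(k)$. This maximum of at most $n$ affine functions with distinct slopes has at most $n-1$ corners. So $|I|\le nT-1$, and Lemma 2(a) gives equality.

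In case (b), at every other time some pair $r<s$ with $D_rD_s>0$ satisfies $|\log(w_r(k)/w_s(k))|\le\log\kappa$. For each pair, the number of such times is at most the corresponding term of the sum.

*Proof of (c):* For each $h\ge1$ we construct a 2-silent set on $[0,h]$ with at most $C^h$ members. By Lemmas 1 and 2(a), this suffices.

Let $\mathfrak o$ be the ring of integers of $K$. A subscript $\mathfrak p$ denotes localization at a nonzero prime ideal. Let $\Sigma$ be the finite set of primes at which some $\lambda_r$ is not a unit. Call a pair $\alpha=(r,s)$, $r<s$, *tied* at $\mathfrak p$ if $|\lambda_r|_{\mathfrak p}=|\lambda_s|_{\mathfrak p}$. By hypothesis every prime has a tied pair. Outside $\Sigma$, all pairs are tied.

Let $U_\alpha$ be the $\mathfrak o$-module of sequences $y$ in the span of $\lambda_r^k,\lambda_s^k$ with $y(0)\in\mathfrak o$ and $y(1)\in\lambda_r\mathfrak o$. Put $E_k(y)=(y(k),y(k+1))$. With $\omega=\lambda_s/\lambda_r$, the sequence $\tilde y(k)=\lambda_r^{-k}y(k)$ satisfies
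$$\tilde y(k+2)=(1+\omega)\tilde y(k+1)-\omega\tilde y(k).$$
If $\alpha$ is tied at $\mathfrak p$, the companion matrix of this recurrence lies in $GL_2(\mathfrak o_{\mathfrak p})$. Therefore
$$E_k(U_\alpha)_{\mathfrak p}=\lambda_r^k\mathfrak o_{\mathfrak p}\times\lambda_r^{k+1}\mathfrak o_{\mathfrak p}.\tag{4}$$

For any pair, $E_k(U_\alpha)$ is the image of a fixed lattice under the $k$th power of a fixed matrix in $GL_2(K)$. So there is a positive integer $a$, depending only on $A$, such that
$$\mathfrak p^{ah}\mathfrak o_{\mathfrak p}^2\subset E_k(U_\alpha)_{\mathfrak p}\subset\mathfrak p^{-ah}\mathfrak o_{\mathfrak p}^2\qquad(\mathfrak p\in\Sigma,\ 0\le k<h).\tag{5}$$
By the Chinese remainder theorem, choose a nonzero $\pi_\alpha\in\mathfrak o$ that belongs to a prime $\mathfrak p\in\Sigma$ exactly when $\alpha$ is not tied at $\mathfrak p$. Define
$$\Lambda=\sum_\alpha\pi_\alpha^{2ah}U_\alpha,\qquad\Lambda_k=\{y\in\Lambda:y(k)=0\}.$$

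Fix $0\le k<h$ and a prime $\mathfrak p$. By (5), the contribution of an untied pair to $E_k(\Lambda)_{\mathfrak p}$ is contained in that of any tied pair. By (4), $E_k(\Lambda)_{\mathfrak p}$ is therefore closed under $(t_1,t_2)\mapsto(t_1,0)$. The same holds for $E_k(\Lambda)$, which is the intersection of its localizations. Hence
$$\Lambda=\Lambda_k+\Lambda_{k+1}\qquad(0\le k<h).\tag{6}$$

It remains to find small generators. Identify the fixed group $\sum_\alpha U_\alpha$ with $\mathbb Z^\rho$. Then $b^h\mathbb Z^\rho\subset\Lambda\subset\mathbb Z^\rho$ for a fixed positive integer $b$. For $0\le k\le h$, expand the equation $y(k)=0$ in a rational basis of $K$ and clear denominators. The result is an integer linear system of fixed size, with coefficients bounded by $C^h$.

By Cramer's rule, its rational solution space has a basis of integer vectors of norm at most $C^h$. After multiplication by $b^h$, these vectors lie in $\Lambda_k$. The points of $\Lambda_k$ in the closed parallelepiped that they span generate $\Lambda_k$. These points have norm at most $C^h$, and there are at most $C^h$ of them.

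By (6), the generators of $\Lambda_k$ and $\Lambda_{k+1}$ together form a set $S_k$ as in Lemma 4. The resulting silent set lies in a ball of radius $C^h$ in $\mathbb Z^\rho$, so it has at most $C^h$ members. □

For oscillators we can treat every frequency. If $\omega$ is an algebraic integer with conjugates $\omega_1,\dots,\omega_d$, put
$$\mathsf M(\omega)=\prod_l\max\{1,|\omega_l|\},\qquad\mathsf R(\omega)=\max_l|\omega_l|.$$
Here $\mathsf M(\omega)$ is the Mahler measure of the minimal polynomial of $\omega$. It should be distinguished from the Mahler measure of $A$ used in [1], which equals 1.

**Theorem 2.** Let (A) hold with $n=2$ and eigenvalues $e^{\pm\mathrm i\theta}$, $0<\theta<\pi$. Put $\omega=e^{2\mathrm i\theta}$, and let $T\ge2$.

(a) If $\omega$ is not an algebraic integer, then $H(N,T)=2T-1$.

(b) If $\omega$ is an algebraic integer but not a root of unity, then for all large $N$,
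$$\frac{2\log N}{\log\mathsf M(\omega)}-C\log\log N\le H(N,T)\le\frac{2\log N}{\log\mathsf R(\omega)}+2T-1.$$
The leading terms agree when exactly one conjugate lies outside the unit circle.

(c) Let $\omega$ be a root of unity of order $q$. If $NT<2q$, then $H(N,T)<\infty$. If $N\lfloor T/2\rfloor\ge q$, then $H(N,T)=\infty$, and $\mathbb G(N,T)$ contains a sequence on which no protocol achieves asymptotic consensus from all initial states.

*Proof:* (a) If $\omega$ is algebraic but not integral, some prime of $K$ has $|\omega|_{\mathfrak p}>1$. If $\omega$ is transcendental, then $K$ is a rational function field in $e^{\mathrm i\theta}$, and the order of vanishing at zero gives $|\omega|_v\ne1$. In both cases Theorem 1(a) applies.

(b) By Kronecker's theorem, a nonzero algebraic integer with all conjugates in the closed unit disc is a root of unity. Hence $\mathsf R(\omega)>1$. An embedding $K\to\mathbb C$ that sends $\omega$ to a largest conjugate gives the upper bound through Theorem 1(b).

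For the lower bound, $1/\omega=\bar\omega$ is an algebraic integer, so $\omega$ is a unit of $\mathbb Z[\omega]$. Put $\phi=\omega+\bar\omega$, and define
$$v_{2l}=\omega^l,\qquad v_{2l+1}=\omega^l+\omega^{l+1}.$$
Since $\omega^2=\phi\omega-1$, the elements $1,\omega$ generate $\mathbb Z[\omega]$ over $\mathbb Z[\phi]$. So do $\omega^l,\omega^{l+1}$, and hence so do $v_k,v_{k+1}$ for every $k$. Therefore
$$S_k=\{\phi^mv_k,\ \phi^mv_{k+1}:0\le m<d\}$$
generates $\mathbb Z[\omega]$ additively, where $d$ is the degree of $\omega$.

Embed $\mathbb Z[\omega]$ in $\mathcal Y$ by sending $z$ to the sequence $\operatorname{Im}(\bar ze^{\mathrm ik\theta})$. Since $\phi^mv_k$ is a real multiple of $e^{\mathrm ik\theta}$, its sequence vanishes at $k$. Lemma 4 gives a set $P\subset\mathbb Z[\omega]$ that is 2-silent on $[0,h]$.

For each of the $d$ embeddings $\sigma$ of $\mathbb Q(\omega)$, every $z\in P$ satisfies
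$$|\sigma z|\le Ch\max\{1,|\sigma\omega|\}^{h/2}.$$
The Minkowski embedding makes $\mathbb Z[\omega]$ a fixed lattice, so a volume comparison gives $|P|\le Ch^d\mathsf M(\omega)^{h/2}$. Take the largest $h$ for which this bound is at most $N$.

(c) A nonzero member of $\mathcal Y$ vanishes on at most one residue class modulo $q$. Lemma 2(b) gives $\lfloor |I|/T\rfloor\le\frac N2\lceil |I|/q\rceil$, which bounds $|I|$ when $NT<2q$.

Now let $g=\lfloor T/2\rfloor$ and $Ng\ge q$. Consider $y_a(k)=\cos((k-2a)\theta)$ for $a\in\mathbb Z$. Two such sequences are equal exactly when their indices agree modulo $q$, and
$$y_a(a+b)=y_b(a+b).$$
Choose a $q$-periodic set $D\subset\mathbb Z$ with $\max\{2,\lceil q/g\rceil\}\le N$ residues and with consecutive elements at most $g$ apart.

Let $a<\tilde a$ be consecutive in $D$, and fix a block of $T$ times. The integers $b$ for which $a+b$ and $\tilde a+b$ both lie in the block form a run of $T-(\tilde a-a)\ge g$ integers. One of them belongs to $D$, and this $y_b$ connects $y_a$ to $y_{\tilde a}$. Thus $\{y_a:a\in D\}$ is $T$-silent on $\mathbb Z$.

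The construction in Lemma 1 gives a state $\xi$ with $\delta(\xi)>0$ that is hidden forever. Since $\delta(A^k\xi)$ is bounded away from zero, (2) rules out consensus. □

**Remark 2.** The number $\omega$ is an algebraic integer if and only if $2\cos\theta$ is, which gives the table in Section I. For $n=2$, a real silent set is a planar direction network, as in Whiteley's theory of parallel redrawings; see [12]. That theory treats generic directions, whereas here the directions are fixed by the powers of $A$. Part (c) uses the classical fact that the chords of a regular $q$-gon have only $q$ directions; see [13]. □

**Example 1.** The oscillator in [1, Example 1] has $\theta=\pi/4$, so $q=4$. The failing graph given there has $N=4$ and $T=3$. Failure already occurs with $T=2$. On the nodes $0,1,2,3$, repeat the four edge sets
$$\{13\},\qquad\{01,23\},\qquad\{02\},\qquad\{03,12\}.$$
No choice of $F$ and no protocol achieves consensus on this sequence. With $T=2$ and three agents, Theorem 2(c) and Lemma 3(b) show that the design of [1] always succeeds when the nonzero weights are bounded away from zero.

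If instead $2\cos\theta=6/5$, then $H=2T-1$ for every $N$. If $2\cos\theta=\sqrt2-1$, then $\mathsf M(\omega)=\mathsf R(\omega)=3.546\ldots$, so $H/\ln N$ tends to approximately $1.58$ for each fixed $T\ge2$.

Finally, consider the fourth-order agent with eigenvalues $(3\pm4\mathrm i)/5$ and $(5\pm12\mathrm i)/13$. Each of its two oscillators alone has horizon $2T-1$. But under any non-archimedean absolute value, 5 or 13 has absolute value 1, and so do both eigenvalues with that denominator. By Theorem 1(c), the combined agent has $H\ge c\log N$ for $T\ge2$.

## IV. Neutrally Unstable MAS

If $\lambda$ is a repeated eigenvalue, then $\mathcal Y$ contains $\lambda^k\ell(k)$ for every affine function $\ell$. We therefore look for small silent sets of *lines*, meaning affine functions with integer coefficients.

**Lemma 5.** Let $h=2^J$ with $J\ge0$.

(a) There is a set $Q$ of at most $32h^2$ lines that is 2-silent on $[0,h]$. Its lines have $|\ell(0)|\le4h^2$ and slopes of modulus at most $h$. At each $k\in[0,h-1]$, they take every integer value from $-h^2$ to $h^2$.

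(b) For each integer $g\ge1$, there is a set of at most $70gh^2$ lines that is 2-silent on $[0,h]$ and contains $t\mapsto0$ and $t\mapsto gh^2t$. Its lines have $|\ell(0)|\le4h^2$ and slopes of modulus at most $2gh^2$.

*Proof:* Call two values *linked at $k$* if they are taken at time $k$ by two lines of the set that agree at time $k+1$.

(a) Let $\tau(t)=t(t-1)/2$, which is a nonnegative integer for $t\in\mathbb Z$. The function
$$\ell_{b,r}(t)=\tau(t)-\tau(t-b)-r$$
is a line of slope $b$. Let $U$ consist of all $\ell_{b,r}$ and $\ell_{b+1,r}$ such that, for some $0\le j\le J$,
$$2^j\mid b,\qquad0\le b<h,\qquad0\le r<4^{j+1}.$$
Then $|U|\le\sum_j2(h/2^j)4^{j+1}<16h^2$.

Fix $k\in[0,h-1]$. Every $\ell\in U$ satisfies
$$0\le\tau(k)-\ell(k)<5h^2.\tag{7}$$
We claim that $\tau(k)-m$ and $\tau(k)-m-1$ are linked at $k$ for every integer $0\le m\le4h^2-2$.

Choose $j\le J$ with $4^j\le m+1<4^{j+1}$, and let $b$ be the largest multiple of $2^j$ not exceeding $k$. Then
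$$\tau(k-b)\le4^j-1\le m,\qquad\tau(k-b-1)\le\tau(k-b)+1\le m+1.$$
So $r=m-\tau(k-b)$ and $\tilde r=m+1-\tau(k-b-1)$ are nonnegative and less than $4^{j+1}$. The lines $\ell_{b,r}$ and $\ell_{b+1,\tilde r}$ belong to $U$ and take the two required values at $k$. Their slopes are $b$ and $b+1$, so they agree at $k+1$. This proves the claim.

Put $Q=(h^2+U)\cup(-4h^2-U)$. By (7), all its values at $k$ lie in
$$[-4h^2-\tau(k),\ h^2+\tau(k)].\tag{8}$$
By the claim, consecutive integers are linked throughout each of the ranges
$$[-4h^2-\tau(k),\ -\tau(k)-1]\qquad\text{and}\qquad[\tau(k)-3h^2+1,\ h^2+\tau(k)].$$
These ranges overlap, because $2\tau(k)+2\le3h^2$. Thus all consecutive integers in (8) are linked, and the graph of $Q$ for the block $\{k,k+1\}$ is connected.

(b) Take the union of $Q$, its shear $Q+gh^2t$, and the grid of lines
$$h(a+bt),\qquad |a|\le h,\quad0\le b\le gh,$$
with integer $a,b$. It has at most $64h^2+6gh^2$ members and satisfies the stated coefficient bounds.

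Fix $k\in[0,h-1]$. Any integer $v$ with $1\le v\le ghk$ can be written as $a+bk$ with $1\le a\le k$ and $0\le b<gh$. The grid lines $h(a+bt)$ and $h(a-k-1+(b+1)t)$ link $hv$ and $h(v-1)$. So all grid lines whose value at $k$ lies between $0$ and $gh^2k$ belong to one component.

By (a), this component also contains $Q$ and its shear. Every remaining grid line has a value at $k$ within $h^2$ of $0$ or of $gh^2k$. It therefore meets a line of $Q$ or of its shear at time $k$. □

**Theorem 3.** Let (A) hold and let the agent be neutrally unstable. Then for all $N,T\ge2$,
$$H(N,T)\ge\frac{T\sqrt N}{36}.$$

*Proof:* For $N<32$, use Lemma 2(a). Otherwise let $h$ be the largest power of two with $32h^2\le N$, so that $h>\sqrt N/12$. Let $g=\lfloor T/2\rfloor\ge T/3$, and let $\lambda$ be a repeated eigenvalue.

Every block of $T$ times in $[0,gh]$ contains two consecutive multiples of $g$. Hence the sequences $\lambda^k\ell(k/g)$, $\ell\in Q$, form a $T$-silent set on $[0,gh]$. Lemma 1 completes the proof. □

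**Remark 3.** The small gain result [1, Theorem 2] assumes, for $\widehat y=\widehat V'y$ and some window $T_1$, that
$$\sum_{k=k_0}^{k_0+T_1}\|\widehat{\mathcal L}(k)\widehat y(k)\|^2\ge\epsilon\sum_{k=k_0}^{k_0+T_1}\|\widehat y(k)\|^2\qquad\text{for all }k_0.$$
Suppose that $T\ge2$ and $T_1<H(N,T)$. Some state with $\delta>0$ is then hidden for the first $\max\{n,T_1+1\}$ steps. On every window within that interval the left side is zero. By observability, the right side is positive on one of them. So the hypothesis can hold throughout $\mathbb G(N,T)$ only if $T_1\ge T\sqrt N/36$, however $F$ and $\epsilon>0$ are chosen. □

An unstable agent can drift while its state is hidden. To measure the effect, define the *optimal overshoot*
$$\Gamma(N,T)=\inf_{\text{protocols}}\ \sup\frac{\delta(x(k))}{\delta(x(0))}.$$
The supremum is over the sequences in $\mathbb G(N,T)$, the initial states with $\delta(x(0))>0$, and all $k\ge0$.

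**Theorem 4.** Let (A) hold, and let the largest Jordan block of $A$ have size $\nu\ge2$. For $N,T\ge2$, put $\beta=T+\sqrt{NT}$. With constants depending only on $(A,B,F)$:

(a) $\Gamma(N,T)\ge c\beta^{\nu-1}$.

(b) If $n\in\{2,3\}$ and all eigenvalues equal 1, then
$$c\beta^{n-1}\le\Gamma(N,T)\le C\beta^{n-1}.$$
The upper bound is met by protocol (3), which also reaches consensus in finite time.

*Proof:* (a) Use empty graphs at times $0,\dots,T-2$ and a spanning path afterwards. Every state is hidden on $[0,T-2]$, so (2) gives
$$\Gamma\ge\|A^{T-1}\|\ge cT^{\nu-1}.$$
With $g=\lfloor T/2\rfloor$, this settles the case $N<70g$.

Otherwise let $h$ be the largest power of two with $70gh^2\le N$. Then $gh>\sqrt{gN/280}$. Let $\lambda$ be an eigenvalue of multiplicity $\nu$. For the lines of Lemma 5(b), put
$$y_\ell(k)=\lambda^kk^{\nu-2}\ell(k/g).$$
As in Theorem 3, these sequences form a $T$-silent subset of $\mathcal Y$ on $[0,gh]$. Their polynomial factors have coefficients of modulus at most $4h^2$, so the corresponding initial states have norm at most $Ch^2$.

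At time $gh$, the outputs belonging to the lines $0$ and $gh^2t$ differ by a number of modulus $(gh)^{\nu-1}h^2$. Taking real or imaginary parts in Lemma 1, we obtain a real state $\xi$, hidden on $[0,gh]$, with
$$\delta(\xi)\le Ch^2,\qquad\delta(A^{gh}\xi)\ge c(gh)^{\nu-1}h^2.$$
By (2), $\Gamma\ge c(NT)^{(\nu-1)/2}$. Combining the two lower bounds proves (a).

(b) Here $\nu=n$, so only the upper bound is needed. Let $e$ be hidden on $[0,k]$ with $\delta(e)\le1$. Each $p_{ij}(t)=FA^t(e_i-e_j)$ is a polynomial of degree less than $n$, with coefficients bounded by $C$. We claim that
$$|p_{ij}(t)|\le C\beta^{n-1}\qquad\text{for all integers }-n<t\le k.\tag{9}$$
For $t\le2\beta$, this follows from the coefficient bound.

Let $2\beta<t\le k$, and let $\{i,j\}$ be an edge at some time $t_0\in[t-T+1,t]$. Then $t_0\ge t/2$ and $p_{ij}(t_0)=0$. So
$$p_{ij}(z)=(z-t_0)(q_0+q_1z),$$
with $q_1=0$ if $n=2$. The constant and linear coefficients are $-t_0q_0$ and $q_0-t_0q_1$. Hence $|q_0|,|q_1|\le C/t$, and
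$$|p_{ij}(t)|\le CTt^{n-3}.$$
Any two nodes are joined by a path of at most $N-1$ such edges. Since $NT\le\beta^2$ and $n\le3$, summing along the path gives (9).

By observability, $A^k(e_i-e_j)$ is a fixed linear function of $p_{ij}(k-n+1),\dots,p_{ij}(k)$. Thus $\delta(A^ke)\le C\beta^{n-1}$. Applied to the errors of protocol (3), this yields
$$\delta(A^ke^{(k)})\le C\beta^{n-1}\delta(x(0))\qquad\text{for all }k.$$
Since $A-BF_0$ is nilpotent, (3) gives the same bound for $\delta(x(k))$.

Finally, a nonzero member of $\mathcal Y$ has at most $n-1$ zeros. Lemma 2(b) gives
$$H(N,T)<T\left(\frac{(n-1)N}2+1\right),\tag{10}$$
and Lemma 3(a) gives consensus in finite time. □

Unlike Theorem 3, Theorem 4 keeps $F$ fixed as $N$ grows. It makes no claim about an output map that is redesigned for each $N$.

**Example 2.** Take the triple integrator of [1, Example 2], with the gain
$$F=[\,-0.0068\ \ {-0.1415}\ \ {-1.3985}\,]$$
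computed there. The pair $(F,A)$ is observable because the first entry of $F$ is nonzero.

If the graph is connected at every step, a hidden state has equal outputs at each time. So $H(N,1)=2$, and (3) keeps the overshoot bounded independently of $N$. If only the union of each two consecutive graphs is connected, Theorems 3 and 4 and inequality (10) give
$$\frac{\sqrt N}{18}\le H(N,2)\le2N+1,\qquad cN\le\Gamma(N,2)\le CN.$$
Thus relaxing connectivity by a single step forces a worst-case overshoot proportional to the number of agents, whatever protocol processes the measurements.

## V. Conclusion

For single-input agents, the cost of deriving the uniform observability of [1] from uniform connectivity depends on the arithmetic and the Jordan structure of $A$. It is independent of the network size when a non-archimedean absolute value separates the simple eigenvalues. For algebraic eigenvalues and $T\ge2$, this is the only such case. A nontrivial Jordan block forces a window of order at least $T\sqrt N$ and, for a fixed output, an overshoot that grows with $N$.

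Several gaps remain. Schmidt [14] proved that a nonzero linear recurrence of order at most $n$ has a number of zeros bounded in terms of $n$ alone, provided no ratio of distinct characteristic roots is a root of unity. With Lemma 2(b), this gives $H\le CNT$ for all such agents. We have not determined the exact growth between $\sqrt N$ and $N$ for integrator chains, or between $\log N$ and $N$ for the fourth-order agent of Example 1. Also open are the leading constant in Theorem 2(b) when $\mathsf M(\omega)\ne\mathsf R(\omega)$, the optimal overshoot for four or more integrators, and the multi-input case.
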